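# Spurious Heritability and Attenuated Imaging Effects in Screened Partially Functional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of the Alzheimer's Disease Neuroimaging Initiative (ADNI) data screens genetic markers against the outcome, then fits them together with a brain image in an $\ell_0$-constrained partially functional linear model. We ask what this procedure reports when the markers have no effect. We obtain exact limits for independent Gaussian markers when $J$ of $p$ markers are selected, $J$ and $p/J$ diverge, and $J\log(p/J)$ is proportional to the sample size $n$.

There are two sharp thresholds in the severity of screening. Below the first, forward selection asymptotically attains the best fit. Between the two, the best fit is unchanged, but no algorithm using $o(n)$ matrix–vector products attains it. Above the second, the best fit itself deteriorates. Forward selection is optimal among these algorithms in all three phases.

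If screening ignores a nonzero imaging effect, the fitted effect shrinks by an explicit factor. Shrinkage starts at the first threshold for forward selection and at the second for the exact solution. At the ADNI dimensions, the limits for the exact solution assign 77% of the variance to genetics and 3.9% to imaging when the true shares are 0% and 20%.

## 1 Introduction

Imaging genetics studies try to divide the variation in a clinical outcome between genes and brain structure. They typically have hundreds of subjects and millions of single-nucleotide polymorphisms (SNPs), so most SNPs are discarded before a joint model is fitted.

Li, Yu, Marron and Zhu (2022) analyze thirteen cognitive scores from ADNI with the partially functional linear model (PFLM)

$$Y_i=X_i^T\beta^*+\int_{\mathcal T}Z_i(t)\xi^*(t)\,dt+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_i$ holds the SNPs and $Z_i$ is a hippocampal surface. They keep the 1000 SNPs most correlated with each score, without adjusting for the image, and pool the thirteen lists. They then fit (1) by functional support detection and root finding (FSDAR), an $\ell_0$ method built on Huang et al. (2018). In their first model, the fitted genetic component carries 63–78% of the variance and the image carries 1–4.6%.

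The two stages use the same outcome but have different targets. Screening favors SNPs that resemble the whole outcome, including its imaging component. Fitting favors SNPs that resemble what the image leaves unexplained. We determine the joint effect of these two selections.

Earlier work falls into four groups.

The first concerns overfitting after screening. Freedman (1983) showed that screened noise looks significant, and Fan, Guo and Hao (2012) studied the resulting bias in variance estimates. Wray et al. (2013) and Derringer (2019) discuss the same problem in genetics.

The second concerns the maximum spurious correlation. Fan, Shao and Zhou (2018) obtain its distribution without screening when $J\log(pn)=o(n^{1/7})$, a regime in which it tends to zero.

The third concerns sparse regression codes. For unscreened Gaussian designs divided into sections, a greedy encoder attains the Gaussian distortion–rate function (Venkataramanan, Sarkar and Tatikonda, 2014). Exhaustive encoding was studied by Venkataramanan, Joseph and Tatikonda (2014). The unscreened value $1-e^{-c}$ below belongs to this literature.

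The fourth concerns algorithmic barriers. For large average submatrices, Gamarnik and Li (2018) analyzed a greedy method. Bhamidi, Gamarnik and Gong (2025) proved it optimal among online algorithms, using the branching overlap gap property of Huang and Sellke (2025). Lower bounds on matrix–vector products for eigenvectors and linear systems appear in Simchowitz, El Alaoui and Recht (2018) and Braverman et al. (2020).

These results do not determine the best fit among screened predictors. We do so for Gaussian null SNPs, in the regime where the spurious fit is of order one. We also find the exact limit for algorithms with $o(n)$ adaptive matrix–vector products. Such algorithms may revise earlier selections and use unlimited computation. The comparison shows that screening, although meant to ease computation, creates a gap that the unscreened problem does not have. Finally, we derive the limits of the heritability estimate and the fitted imaging effect.

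Section 2 sets out the problem, and Section 3 states the results. Section 4 evaluates them at the ADNI dimensions, and Section 5 discusses their scope. Proofs are in the supplementary material.

## 2 Model and Problem Description

Let $\mathbf X$ be the $n\times p$ genotype matrix, with columns $\mathbf x_j$. Let $\mathbf f$ have entries $f_i=\int Z_i\xi^*$.

Screening, in the manner of Fan and Lv (2008), uses unit vectors $\mathbf a_1,\dots,\mathbf a_Q$, one for each score. For each $q$ it keeps the $d$ indices with the largest $|\langle\mathbf x_j,\mathbf a_q\rangle|$. Let $D$ be the union of these lists, and put

$$\mathcal B=\{\beta:\operatorname{supp}\beta\subset D,\ \|\beta\|_0\le J\}.$$

The slope is penalized by $\lambda\|\xi\|_{\mathcal H}^2$, where $\mathcal H$ has a continuous reproducing kernel $K$ on the compact set $\mathcal T$. Put $\boldsymbol\Sigma_{ii'}=\iint Z_i(s)K(s,t)Z_{i'}(t)\,ds\,dt$ and $\mathbf P_\lambda=n\lambda(\boldsymbol\Sigma+n\lambda\mathbf I)^{-1}$. As in Li et al. (2022), profiling out the slope leaves the loss

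$$\mathcal L(\beta)=n^{-1}(\mathbf Y-\mathbf X\beta)^T\mathbf P_\lambda(\mathbf Y-\mathbf X\beta).$$

We study the fraction of this loss removed by the SNPs, the plug-in heritability, and the fitted imaging effect:

$$\widehat R^2(\beta)=1-\frac{\mathcal L(\beta)}{\mathcal L(0)},\qquad \widehat h^2(\beta)=\frac{\|\mathbf X\beta\|^2}{\|\mathbf Y\|^2},\qquad \widehat{\mathbf f}(\beta)=(\mathbf I-\mathbf P_\lambda)(\mathbf Y-\mathbf X\beta).$$

We impose three conditions.

**(C1)** The coefficient $\beta^*$ is zero. The entries of $\mathbf X$ are i.i.d. $N(0,1)$ and independent of all non-genetic data. The $Z_i$ are i.i.d. and centered, with $E\|Z_i\|_{L_2}^2<\infty$. The slope $\xi^*\in\mathcal H$ gives $\operatorname{var}(f_i)=\omega\in[0,1)$. The errors are i.i.d. $N(0,1-\omega)$ and independent of the images.

**(C2)** The sequences $J,d,\lambda$ are deterministic, with $\lambda\to0$ and $n\lambda\to\infty$. Both $J$ and $L=\log(p/J)$ diverge, and

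$$\frac{2JL}{n}\to c\in(0,\infty),\qquad \frac{\log(p/d)}{L}\to\theta\in[0,1).$$

**(C3)** Screening for the score under analysis takes one of two forms:

- *marginal*: $\mathbf a_1\propto\mathbf Y$, and we set $\alpha=\arcsin\sqrt\omega$;
- *adjusted*: $\mathbf a_1\propto\mathbf P_\lambda\mathbf Y$, and we set $\alpha=0$.

The number $Q\ge1$ is fixed. For $q\ge2$, $\mathbf a_q$ is a function of the non-genetic data, and $|\langle\mathbf a_q,\boldsymbol\epsilon\rangle|/\|\boldsymbol\epsilon\|\le\cos\alpha-\eta_0$ with probability tending to one, for some fixed $\eta_0>0$.

Thus $c$ measures model size and $\theta$ measures the severity of screening. No screening gives $\theta=0$. The angle $\alpha$ measures the mismatch between the two stages. The last part of (C3) says that a score is more correlated with its own error than the other scores are.

Our questions are the following.

- **(Q1)** How well can screened null SNPs fit the outcome?
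- **(Q2)** How much of that fit can an iterative algorithm attain?
- **(Q3)** How is the variance then divided between genetics and imaging?

## 3 Estimation and Inference after Screening

All limits of random quantities are in probability. For each subscript below, write $R_\bullet^2=\rho_\bullet^2/(1+\rho_\bullet^2)$.

### 3.1 The Exact Solution

Let $I(t)=t-1-\log t$, and define

$$\mathcal K=\{(u,v,\sigma):u\ge\sqrt{\theta c},\ \sigma>0,\ u^2+v^2+I(\sigma^2)\le c\},$$

$$\rho_{\rm opt}(\alpha)=\max_{\mathcal K}\frac{u\cos\alpha+v\sin\alpha}{\sigma}.\tag{2}$$

Here $u$ measures alignment of the selected SNPs with the screening direction, and $v$ measures alignment with the remaining part of the error. The term $I(\sigma^2)$ is the cost of choosing SNPs whose other components cancel.

**Theorem 1.** *Under (C1)–(C3), any minimizer $\widehat\beta$ of $\mathcal L$ over $\mathcal B$ satisfies $\widehat R^2(\widehat\beta)\to R_{\rm opt}^2$. Moreover, $R_{\rm opt}^2\le1-e^{-c}$, with equality if and only if*

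$$\theta\le\theta_{\rm opt}:=\frac{1-e^{-c}}{c}\cos^2\alpha .$$

*If $\alpha=0$ and $\theta>\theta_{\rm opt}$, then $R_{\rm opt}^2=\theta c/(\theta c+t)$, where $t\in(0,1)$ solves $I(t)=(1-\theta)c$.*

### 3.2 Computational Complexity

A *$T$-product algorithm* knows all non-genetic data and accesses $\mathbf X$ through at most $T$ adaptively chosen products $\mathbf X\mathbf v$ or $\mathbf X^T\mathbf u$. It may be randomized, its other computations are unrestricted, and it returns a point of $\mathcal B$. Since $n$ products reveal $\mathbf X$, they suffice to find the exact solution.

Screening costs $Q$ products, and an FSDAR iteration costs at most $J+1$. Hence FSDAR with $o(L)$ iterations uses $o(n)$ products.

By *forward selection* we mean the following procedure. Start at zero, add the index in $D$ with the largest $|\mathbf x_j^T\mathbf P_\lambda(\mathbf Y-\mathbf X\beta)|$, and minimize $\mathcal L$ on the enlarged support. Stop after $J$ steps. This uses $Q+2J=o(n)$ products.

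For $x\in[0,1]$ and $r\ge0$, put

$$k(x)=\begin{cases}1,&x\ge\sqrt\theta,\\ x\sqrt\theta+\sqrt{(1-x^2)(1-\theta)},&x<\sqrt\theta,\end{cases}\qquad \psi_\alpha(r)=\sqrt{1+r^2}\;k\!\left(\frac{\cos\alpha}{\sqrt{1+r^2}}\right).$$

Define $\rho_{\rm alg}(\alpha)$ as the unique solution of

$$\int_0^{\rho_{\rm alg}}\frac{2r\,dr}{\psi_\alpha(r)^2}=c.\tag{3}$$

**Theorem 2.** *Assume (C1)–(C3).*

*(a) Every $o(n)$-product algorithm satisfies $\widehat R^2\le R_{\rm alg}^2+o_P(1)$.*

*(b) Forward selection satisfies $\widehat R^2\to R_{\rm alg}^2$.*

*(c) Let $\theta_{\rm alg}=e^{-c}\cos^2\alpha$. If $\theta\le\theta_{\rm alg}$, then $R_{\rm alg}^2=R_{\rm opt}^2$. Otherwise $R_{\rm alg}^2<R_{\rm opt}^2$.*

*(d) For $\alpha=0$ and fixed $\theta\in(0,1)$, the ratio of limiting losses $(1-R_{\rm alg}^2)/(1-R_{\rm opt}^2)$ diverges as $c\to\infty$.*

We always have $\theta_{\rm alg}<\theta_{\rm opt}$. Between these values, screening retains a model that fits as well as the best unscreened model, but prevents every $o(n)$-product algorithm from finding one.

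For comparison, we record an elementary limit for the first FSDAR iterate from zero. That iterate minimizes $\mathcal L$ on the $J$ indices in $D$ with the largest $|\mathbf x_j^T\mathbf P_\lambda\mathbf Y|$. Put $\rho_{\rm one}(\alpha)=\sqrt c\,k(\cos\alpha)$ and $\theta_{\rm one}=\cos^2\alpha$.

**Proposition 1.** *Under (C1)–(C3), the first FSDAR iterate satisfies $\widehat R^2\to R_{\rm one}^2$.*

### 3.3 Heritability and the Functional Predictor

Each $\rho_\bullet$ is even and differentiable on $(-\pi/2,\pi/2)$. Define $\kappa_\bullet=1$ when $\alpha=0$, and otherwise

$$\kappa_\bullet=1+R_\bullet^2\cot\alpha\,\frac{\rho_\bullet'(\alpha)}{\rho_\bullet(\alpha)}.\tag{4}$$

**Theorem 3.** *Assume (C1)–(C3). Let $\widehat\beta$ be the exact solution, the output of any $o(n)$-product algorithm with $\widehat R^2\to R_{\rm alg}^2$, or the first FSDAR iterate. With the corresponding subscript,*

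$$\widehat h^2(\widehat\beta)\to(1-\omega)R_\bullet^2+\omega(1-\kappa_\bullet)^2,\qquad n^{-1}\|\widehat{\mathbf f}(\widehat\beta)-\kappa_\bullet\mathbf f\|^2\to0.\tag{5}$$

*Moreover, $1-R_\bullet^2\le\kappa_\bullet\le1$. Under marginal screening with $\omega>0$, we have $\kappa_\bullet<1$ if and only if $\theta>\theta_\bullet$.*

The estimated imaging share therefore tends to $\kappa_\bullet^2\omega$. The bias arises although the SNPs and images are independent: marginal screening selects SNPs that imitate the imaging effect in the sample. For marginal screening with $\omega>0$ and $\theta_{\rm alg}<\theta\le\theta_{\rm opt}$, the exact solution estimates $\mathbf f$ consistently and forward selection does not. Adjusted screening removes the attenuation, but the heritability estimate remains spurious.

The same limits can hold for a heritable trait.

**Corollary 1.** *Let $Q=1$, $n^2/p\to0$ and $h_0^2\in[0,1-\omega)$. Change (C1) so that $\beta^*\sim N(0,h_0^2\mathbf I/p)$ independently of everything else and $\operatorname{var}(\epsilon_i)=1-\omega-h_0^2$, with $\mathbf X$, the images and the errors still independent. Then Theorems 1–3 and Proposition 1 hold with the same limits, whatever the value of $h_0^2$.*

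This follows from the familiar indistinguishability of dense effects when $p\gg n^2$; compare Verzelen and Gassiat (2018).

## 4 Implications for the ADNI Data Analysis

Li et al. (2022) have $n=606$, $p=6{,}087{,}205$ and $d=1000$, and they select 75 markers on average. Substitution gives $c=2.80$ and $\theta=0.77$. This is well above both thresholds, since $\theta_{\rm alg}\le0.061$ and $\theta_{\rm opt}\le0.336$.

**Table 1.** Limits under marginal screening at these values of $c$ and $\theta$. The true heritability is zero. Entries are computed from the formulas in Section 3.

| True imaging share $\omega$ | $\widehat h^2$, first iterate | $\widehat h^2$, exact solution | $\kappa_{\rm opt}$ | Imaging share, exact solution |
|---|---|---|---|---|
| 0 | 0.74 | 0.90 | 1 | 0 |
| 0.1 | 0.66 | 0.83 | 0.43 | 0.018 |
| 0.2 | 0.59 | 0.77 | 0.44 | 0.039 |

The reported heritabilities of 0.63–0.78 are of the same size as these null limits. The reported imaging shares of 0.010–0.046 are of the size that the exact solution gives for a much larger true effect.

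This comparison is not a reanalysis. Real genotypes are discrete and correlated, and lower-order terms matter at $L=11.3$. The original analysis also adjusts for demographic covariates, tunes $J$ and $\lambda$ from the data, and uses the final FSDAR iterate. Table 1 indicates that estimates of the reported size need calibration against a null distribution before they are read as evidence of polygenic effects. It does not bear on the established role of APOE.

## 5 Discussion

Under our conditions, screening changes the best attainable fit, the cost of attaining it, and the estimate of the functional component. The results suggest screening on the profiled response $\mathbf P_\lambda\mathbf Y$ and evaluating variance shares on subjects used in neither selection step.

We have not treated discrete or correlated genotypes, a data-driven $J$, or later FSDAR iterates, for which we give only upper bounds. Theorem 2 counts matrix–vector products and is not a hardness result for all polynomial-time algorithms. The effects of screening on genetic correlations and on the test of $\xi^*=0$ also remain open.

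## Supplementary Material

We write $\Pi_V$ for orthogonal projection onto $V$, and $\|\cdot\|$ for the Euclidean or operator norm. Statements hold with probability tending to one. Error terms are in probability and uniform over the stated ranges.

We use three standard facts.

- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2}$.
- An $a\times b$ standard Gaussian matrix with $a\ge b$ has expected extreme singular values between $\sqrt a-\sqrt b$ and $\sqrt a+\sqrt b$ (Davidson and Szarek, 2001).
- The variable $NI(\chi_N^2/N)/2$ exceeds $x$ with probability at most $2e^{-x}$. For $t\in(0,1)$, $P(\chi_N^2\le tN)=e^{-NI(t)/2-o(N)}$.

### S1 Preliminaries

**Lemma S1.** *There is an orthogonal decomposition $\mathbb R^n=E\oplus\mathbb R\mathbf e\oplus G$, with $\|\mathbf e\|=1$, determined by the non-genetic data and having the following properties. The space $F=E\oplus\mathbb R\mathbf e$ has dimension $o(n)$ and contains $\mathbf Y$, $\mathbf P_\lambda\mathbf Y$ and all $\mathbf a_q$. Also $\mathbf f\in E$, and*

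$$\boldsymbol\epsilon=\sqrt{n(1-\omega)}\,\mathbf e+o(\sqrt n),\qquad \mathbf f^T\mathbf P_\lambda\mathbf f=o(n),\qquad \|(\mathbf I-\mathbf P_\lambda)\Pi_{E^\perp}\|=o(1).$$

*Finally, $\|\mathbf P_\lambda\mathbf r\|\ge(1-o(1))\|\Pi_{E^\perp}\mathbf r\|$ for all $\mathbf r$.*

*Proof.* We have $\operatorname{tr}(\mathbf I-\mathbf P_\lambda)\le\operatorname{tr}\boldsymbol\Sigma/(n\lambda)=O_P(1/\lambda)$. Hence the eigenvectors of $\mathbf I-\mathbf P_\lambda$ with eigenvalue above $(n\lambda)^{-1/2}$ span a space $E_0$ of dimension $o(n)$.

Let $E_1$ be spanned by $E_0$, $\mathbf f$ and the constant vector, and let $\mathbf e$ be the direction of $\Pi_{E_1^\perp}\boldsymbol\epsilon$. Independence of $\boldsymbol\epsilon$ and $E_1$ gives the expansion of $\boldsymbol\epsilon$. Let $F$ be spanned by $E_1$, $\mathbf e$, $\mathbf P_\lambda\mathbf Y$ and the $\mathbf a_q$, and put $E=F\cap\mathbf e^\perp$.

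Both operator bounds follow from $E\supset E_0$. Lastly, $n^{-1}\mathbf f^T\mathbf P_\lambda\mathbf f$ is the minimum penalized loss for the response $\mathbf f$, so it is at most $\lambda\|\xi^*\|_{\mathcal H}^2$. ∎

Passing to subsequences, we condition on the non-genetic data and treat these relations and (C3) as deterministic. Put $\mathbf s=\mathbf f/\|\mathbf f\|$ if $\omega>0$, and $\mathbf s=0$ otherwise. Then

$$\mathcal L(0)\to1-\omega,\qquad \mathbf a_1=\mathbf e\cos\alpha+\mathbf s\sin\alpha+o(1).$$

For $\mathbf g\ne0$, let $\alpha(\mathbf g)$ be the smallest angle between $\mathbf g$ and the vectors $\pm\mathbf a_q$. By (C3), $\alpha(\mathbf e)\to\alpha$, and in a fixed neighborhood of $\mathbf e$ the minimum is attained by $\mathbf a_1$.

For fixed $x>0$, the number of indices with $|\langle\mathbf x_j,\mathbf a_q\rangle|>\sqrt{2xL}$ is binomial with mean $d\,e^{(\theta-x+o(1))L}$. Thus every screening cutoff equals

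$$\sqrt{2L}\,(\sqrt\theta+o(1)).\tag{S1}$$

Let $C_q=\{\mathbf w:\|\mathbf w\|\le1,\ \langle\mathbf w,\mathbf a_q\rangle\ge\sqrt\theta\}$. The support function of $\bigcup_q\pm C_q$ is

$$\Psi(\mathbf y)=\|\mathbf y\|\,k(\cos\alpha(\mathbf y)).$$

The next two lemmas show that these caps describe the screened columns in any bounded number of directions.

**Lemma S2.** *Let $H$ be an $m\times p$ standard Gaussian matrix with $m=o(n)$, and fix an integer $b$. For $|S|\le J$, let $M_S$ be the supremum of the Frobenius norm of $\Pi H_S$ over orthogonal projections $\Pi$ of rank at most $b$.*

*(a) With $\mu_n=\sqrt b(\sqrt m+\sqrt J)$, we have $P(M_S>\mu_n+x)\le e^{-x^2/2}$. Uniformly in $S$, $M_S^2\le2L|S|+o(n)$.*

*(b) Suppose the first $\dim F$ rows of $H$ are the coordinates of $\Pi_F\mathbf X$, and identify $F$ with those coordinates. Uniformly over $S\subset D$ with $|S|\le J$, and over bounded vectors $\mathbf y_j$ spanning a space of bounded dimension,*

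$$\sum_{j\in S}\big(|\langle H_j,\mathbf y_j\rangle|-\sqrt{2L}\,\Psi(\mathbf y_j)\big)_+^2=o(n).$$

*Proof.* The function $M_S$ is 1-Lipschitz and at most $\sqrt b\|H_S\|$, which gives the tail bound. There are at most $e^{iL+J}$ sets of size $i\le J$. A union bound with $x^2=2iL+4J$ proves (a).

For (b), let $\Pi$ project onto the span of the $\mathbf y_j$ and $\mathbf a_q$. Put $\mathbf w_j=\Pi H_j/\sqrt{2L}$ and $\delta_j=(\|\mathbf w_j\|-1)_+$. Part (a), applied to the indices with $\delta_j>0$, gives $\sum_{j\in S}\delta_j^2=o(J)$.

By (S1), $|\langle\mathbf w_j,\mathbf a_q\rangle|\ge\sqrt\theta-o(1)$ for some $q$. Project $\mathbf w_j$ onto the unit ball, then move it toward $\pm\mathbf a_q$. It enters $\pm C_q$ after a fraction at most $(\delta_j+o(1))/(1-\sqrt\theta)$ of the way. The squared distances from the $\mathbf w_j$ to $\bigcup_q\pm C_q$ therefore sum to $o(J)$, which proves (b). ∎

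**Lemma S3.** *For each $\delta\in(0,1)$ there is $\delta'>0$ with the following property. For large $n$ and every unit vector $\mathbf y$, a standard Gaussian vector $\mathbf x$ satisfies*

$$\langle\mathbf x,\mathbf a_1\rangle\ge\sqrt{2L}(\sqrt\theta+\delta'),\qquad |\langle\mathbf x,\mathbf y\rangle|\ge\sqrt{2L}\,\{k(|\langle\mathbf y,\mathbf a_1\rangle|)-\delta\}$$

*with probability at least $e^{-(1-\delta')L}$.*

*Proof.* Work in a plane containing $\mathbf a_1$ and $\mathbf y$. There $C_1$ contains a disc of radius $(1-\sqrt\theta)/2$. Shrink this disc by the factor $\delta/2$ toward a maximizer of $|\langle\cdot,\mathbf y\rangle|$ on $C_1$, and then halve its radius.

The resulting disc has radius $\delta'=\delta(1-\sqrt\theta)/8$. Its points are within $\delta$ of the maximizer and at least $\delta'$ from the boundary of $C_1$. The projection of $\mathbf x/\sqrt{2L}$ falls in it with probability at least $L\delta'^2e^{-(1-\delta')^2L}$. ∎

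We now reduce all limits to bounds on the vector

$$\boldsymbol\zeta(\beta)=\Pi_F\mathbf X\beta/\|\Pi_G\mathbf X\beta\|,\qquad \boldsymbol\zeta(0)=0.$$

**Lemma S4.** *Let $\rho(\cdot)$ be positive, even and differentiable at $\alpha$. Write $\rho=\rho(\alpha)$ and $R^2=\rho^2/(1+\rho^2)$, and define $\kappa$ as in Section 3.3. Suppose a random $\beta\in\mathcal B$ satisfies*

$$\langle\mathbf g,\boldsymbol\zeta(\beta)\rangle\le\rho(\alpha(\mathbf g))+o(1)\quad\text{for all unit }\mathbf g\in F.\tag{S2}$$

*(a) We have $\mathcal L(\beta)\ge n^{-1}\|\mathbf P_\lambda(\mathbf Y-\mathbf X\beta)\|^2\ge(1-\omega)(1-R^2)-o(1)$.*

*(b) If $\langle\mathbf e,\boldsymbol\zeta(\beta)\rangle\to\rho$, then some multiple of $\beta$ has $\widehat R^2\to R^2$.*

*(c) If $\widehat R^2(\beta)\to R^2$, then (5) holds for $\beta$.*

*Proof.* Put $(x,y)=(\langle\mathbf e,\mathbf X\beta\rangle,\|\Pi_G\mathbf X\beta\|)/\sqrt{n(1-\omega)}$. Since $\mathbf P_\lambda\succeq\mathbf P_\lambda^2$, Lemma S1 gives

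$$\frac{\mathcal L(\beta)}{1-\omega}\ge\frac{\|\mathbf P_\lambda(\mathbf Y-\mathbf X\beta)\|^2}{n(1-\omega)}\ge(1-o(1))\{(1-x)^2+y^2\}-o(1).$$

By (S2), $x\le(\rho+o(1))y$. On the half-plane $x\le\rho y$, the expression in braces has minimum $1-R^2$, attained only at $(R^2,R^2/\rho)$. This proves (a). It also shows that $(x,y)\to(R^2,R^2/\rho)$ in case (c). In case (b), rescale $\beta$ to obtain the same convergence.

Put $\gamma=-\rho'(\alpha)/\rho$. Take $\mathbf g=\mathbf e\cos\tau+\mathbf n\sin\tau$, with $\mathbf n$ a unit vector in $E$ and $\tau>0$ small. If $\alpha>0$, then

$$\alpha(\mathbf g)=\alpha-\tau\langle\mathbf n,\mathbf s\rangle+O(\tau^2)+o(1).$$

If $\alpha=0$, then $\alpha(\mathbf g)=\tau+o(1)$ and $\gamma=0$. In both cases, (S2) and $\langle\mathbf e,\boldsymbol\zeta\rangle\to\rho$ give

$$\langle\mathbf n,\boldsymbol\zeta-\gamma\rho\,\mathbf s\rangle\le\varepsilon(\tau)+o(1)$$

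uniformly in $\mathbf n$, where $\varepsilon(\tau)\to0$ as $\tau\to0$. Hence $\Pi_E\boldsymbol\zeta=\gamma\rho\,\mathbf s+o(1)$, that is,

$$\Pi_E\mathbf X\beta=(1-\kappa)\mathbf f+o(\sqrt n).$$

Since $x^2+y^2\to R^2$, this gives the limit of $\widehat h^2$. It also gives $\mathbf Y-\mathbf X\beta=\kappa\mathbf f+\mathbf r+o(\sqrt n)$, where $\mathbf r\in E^\perp$ and $\|\mathbf r\|^2/n\to(1-\omega)(1-R^2)$. Lemma S1 now yields the limits of $\mathcal L$ and $\widehat{\mathbf f}$. ∎

### S2 Properties of the Limits

**The optimum.** The set $\mathcal K$ is compact and convex with nonempty interior. Its last constraint is strictly convex in $(u,v,\sigma)$. The midpoint of two distinct maximizers of (2) would be a maximizer with slack in that constraint, and decreasing $\sigma$ would improve it. The maximizer is therefore unique. By Danskin's theorem, $\rho_{\rm opt}$ is differentiable, with

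$$\rho_{\rm opt}'=(v\cos\alpha-u\sin\alpha)/\sigma.$$

Symmetry in $v$ shows that it is even.

Without the constraint on $u$, the squared optimum is $\max_t\{c-I(t)\}/t=e^c-1$. The unique maximizer is then

$$\sigma^2=e^{-c},\qquad (u,v)=\sqrt{1-e^{-c}}\,(\cos\alpha,\sin\alpha).$$

It lies in $\mathcal K$ exactly when $\theta\le\theta_{\rm opt}$, and in that case $\rho_{\rm opt}'=0$.

Suppose $\theta>\theta_{\rm opt}$. The maximizer of (2) also maximizes the linear function $u\cos\alpha+v\sin\alpha-\rho_{\rm opt}\sigma$ on $\mathcal K$. Its Lagrange multipliers $\mu_1\ge0$ and $\mu_2>0$ satisfy

$$\cos\alpha+\mu_1=\mu_2u,\qquad\sin\alpha=\mu_2v.$$

If $\mu_1=0$, the point would also be optimal without the constraint on $u$, a contradiction. Thus $\mu_1>0$, $u=\sqrt{\theta c}$, and $\rho_{\rm opt}'=-\mu_1\sin\alpha/(\mu_2\sigma)$. This is negative for $\alpha>0$. For $\alpha=0$ we get $v=0$ and the explicit formula in Theorem 1.

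**The algorithmic value.** The function $k$ is positive, nondecreasing and continuously differentiable, with $k'(x)>0$ exactly when $x<\sqrt\theta$. Also,

$$\psi_\alpha(r)=\max\{w_1\cos\alpha+w_2\sin\alpha+w_3r:\ \|w\|\le1,\ w_1\ge\sqrt\theta\}.\tag{S3}$$

Thus $\psi_\alpha$ is nondecreasing in $r\ge0$, and $\psi_\alpha^2\le1+r^2$.

If $\theta\le\theta_{\rm alg}$, then $\psi_\alpha^2=1+r^2$ for $r^2\le e^c-1$, so $\rho_{\rm alg}^2=e^c-1$. If $\theta>\theta_{\rm alg}$, the argument of $k$ is below $\sqrt\theta$ on a subinterval of $[0,\rho_{\rm alg}]$. On that subinterval,

$$\psi_\alpha(r)=\sqrt\theta\cos\alpha+\sqrt{(1-\theta)(\sin^2\alpha+r^2)}.\tag{S4}$$

Implicit differentiation of (3) shows that $\rho_{\rm alg}$ is differentiable, and it is clearly even. For $\alpha>0$ its derivative is nonpositive, and negative exactly when $\theta>\theta_{\rm alg}$. The same statements hold for $\rho_{\rm one}$, with threshold $\theta_{\rm one}$.

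Each $\rho_\bullet(\alpha)/\cos\alpha$ is nondecreasing on $[0,\pi/2)$. This follows directly from (2) and (S3), after substituting $r=r'\cos\alpha$ in (3) for $\rho_{\rm alg}$. Hence $0\le-\rho_\bullet'/\rho_\bullet\le\tan\alpha$. This proves all the assertions about $\kappa_\bullet$ in Theorem 3.

**Proof of Theorem 2(c).** Only the case $\theta>\theta_{\rm alg}$ remains. Write $\rho=\rho_{\rm alg}$ and $\psi=\psi_\alpha$. Let $w(r)$ maximize (S3), so that $w_3=\psi'$. The measure $d\mu=2r\,dr/\psi^2$ on $[0,\rho]$ has mass $c$. Put

$$u^2=\int w_1^2\,d\mu,\qquad v^2=\int w_2^2\,d\mu,\qquad \chi=\frac{r\psi'}{\psi},\qquad t=\int_0^1(1-\chi)^2\,ds,$$

where $u,v\ge0$ and $s=r^2/\rho^2$. Then $u^2\ge\theta c$. Also $0<\chi<1$ for $r>0$, so $t\in(0,1)$.

Since $w_1\cos\alpha+w_2\sin\alpha=\psi(1-\chi)$, Minkowski's inequality gives $u\cos\alpha+v\sin\alpha\ge\rho\sqrt t$. With $\nu=1/t-1$, integrating the inequality

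$$\chi^2/s+\nu(1-\chi)^2\ge\nu/(1+\nu s)$$

yields

$$\int w_3^2\,d\mu=\int_0^1\frac{\chi^2}{s}\,ds\ge\log(1+\nu)-\nu t=I(t).$$

Equality would require $\chi=\nu s/(1+\nu s)$, making $\psi^2$ affine in $r^2$. This contradicts (S4). Therefore $u^2+v^2+I(t)<c$. Taking $\sigma$ slightly below $\sqrt t$ in (2) gives $\rho_{\rm opt}>\rho$. ∎

**Proof of Theorem 2(d).** Take $u^2=\theta c$, $v=0$ and $\sigma<1$ with $I(\sigma^2)=(1-\theta)c$. This gives $\rho_{\rm opt}^2\ge\theta c\,e^{(1-\theta)c}$. Inserting $\psi_0(r)\le1+r\sqrt{1-\theta}$ into (3) gives $\rho_{\rm alg}^2\le e^{2+(1-\theta)c}/(1-\theta)$. The ratio $(1+\rho_{\rm opt}^2)/(1+\rho_{\rm alg}^2)$ therefore diverges. ∎

### S3 Proof of Theorem 1

**Upper bound.** Let $N=\dim G$. Apply Lemma S2 to $\Pi_F\mathbf X$ with $b=Q+1$. For each $S$ of size $J$, take a $1/L$-net of the unit sphere of $\mathbb R^S$ with at most $(3L)^J$ points. There are at most $e^{cn/2+o(n)}$ pairs of a set and a net point.

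For a unit vector $\beta$, write $\sigma_\beta=\|\Pi_G\mathbf X\beta\|/\sqrt N$. For each pair, the variables $(M_S-\mu_n)_+^2/2$ and $NI(\sigma_\beta^2)/2$ are independent, with tails at most $2e^{-x}$. Their sum $W$ satisfies $Ee^{(1-\delta)W}\le4/\delta^2$ for every $\delta\in(0,1)$. A union bound gives

$$M_S^2/n+I(\sigma_\beta^2)\le c+o(1).\tag{S5}$$

It follows that $\|\Pi_G\mathbf X_S\|=O(\sqrt n)$ uniformly, so (S5) extends from the nets to all unit vectors. In particular, for a constant $\sigma_0>0$,

$$\|\Pi_G\mathbf X\beta\|\ge\sigma_0\sqrt n\,\|\beta\|\quad\text{whenever }\|\beta\|_0\le J.\tag{S6}$$

Take a unit $\beta\in\mathcal B$, and a set $S\subset D$ of size $J$ containing its support. Take a unit $\mathbf g\in F$, put $\alpha'=\alpha(\mathbf g)$, and let $\Pi$ project onto the span of $\mathbf g$ and the $\mathbf a_q$.

For $j\in S$, choose a list $q$ containing $j$. Let $\varphi_j$ be the smaller of $\alpha'$ and the angle between the lines through $\Pi\mathbf x_j$ and $\mathbf a_q$. Set $(u_j,v_j)=\|\Pi\mathbf x_j\|(\cos\varphi_j,\sin\varphi_j)$. The triangle inequality for angles between lines and (S1) give

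$$|\langle\mathbf x_j,\mathbf g\rangle|\le u_j\cos\alpha'+v_j\sin\alpha',\qquad u_j^2\ge2L(\theta-o(1)).$$

With $u=(\sum u_j^2/n)^{1/2}$ and $v=(\sum v_j^2/n)^{1/2}$, we obtain

$$\langle\mathbf g,\mathbf X\beta\rangle\le\sqrt n\,(u\cos\alpha'+v\sin\alpha').$$

By (S5), the point $(u,v,\sigma_\beta)$ satisfies the constraints of $\mathcal K$ up to $o(1)$. By compactness it is within $o(1)$ of $\mathcal K$. Thus (S2) holds with $\rho_{\rm opt}$, uniformly on $\mathcal B$.

**Lower bound.** We first find columns that nearly cancel. The combination of a second moment bound with concentration follows Frieze (1990).

**Lemma S5.** *Let $t\in(0,1)$, and let $\mathbf w_1,\dots,\mathbf w_M$ be independent standard Gaussian vectors in $\mathbb R^N$. If $\liminf2J\log(M/J)/n>I(t)$, then some set $S$ of size $J$ satisfies $\|\sum_{j\in S}\mathbf w_j\|^2\le JN(t+o(1))$.*

*Proof.* Form $J$ groups of size $M'=\lfloor M/J\rfloor$. Let $\mathcal N$ count the choices of one index per group whose sum has squared norm at most $JNt$. With $A=M'^Je^{-NI(t)/2}$, we have $A\ge1$ for large $n$, and $E\mathcal N=Ae^{-o(n)}$.

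Consider two choices that agree in a fraction $x$ of the groups. For any $\nu>0$, Chernoff's inequality bounds the probability that both are counted by

$$e^{\nu tN}\{(1+\nu(1+x))(1+\nu(1-x))\}^{-N/2}.$$

The function $y\mapsto\log(1+\nu y)/y=\int_0^\nu(1+sy)^{-1}ds$ is convex. Jensen's inequality at the points $1\pm x$, with weights $(1\pm x)/2$, gives

$$\log(1+\nu(1+x))+\log(1+\nu(1-x))\ge\frac{2\log(1+\nu(1+x^2))}{1+x^2}.$$

Choose $\nu=(1/t-1)/(1+x^2)$. The probability is then at most

$$e^{-NI(t)/(1+x^2)}\le e^{-N(2-x)I(t)/2},$$

because $(2-x)(1+x^2)=2-x(1-x)^2\le2$. Hence

$$E\mathcal N^2\le\sum_{i=0}^J\binom JiA^{2-i/J}\le2^JA^2,$$

and $P(\mathcal N>0)\ge e^{-o(n)}$.

The function $\min_{|S|=J}\|\sum_{j\in S}\mathbf w_j\|/\sqrt J$ is 1-Lipschitz. Gaussian concentration forces its mean to be at most $\sqrt{Nt}+o(\sqrt n)$, and a second application proves the lemma. ∎

Choose an interior point $(u,v,\sigma)$ of $\mathcal K$ with $v\ge0$ and $\sigma<1$. Such points approach the maximum in (2). Write $\mathbf e=\mathbf a_1\cos\alpha_n+\mathbf a'\sin\alpha_n$, where $\mathbf a'\in F$ is a unit vector orthogonal to $\mathbf a_1$ and $0\le\alpha_n\to\alpha$. Consider the indices with

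$$\langle\mathbf x_j,\mathbf a_1\rangle\ge u\sqrt{n/J},\qquad\langle\mathbf x_j,\mathbf a'\rangle\ge v\sqrt{n/J}.$$

They belong to $D$ by (S1). Their number $M$ is binomial and satisfies

$$2J\log(M/J)/n\to c-u^2-v^2>I(\sigma^2).$$

This set of indices is independent of $\Pi_G\mathbf X$. Lemma S5 therefore supplies a set $S$ whose indicator vector satisfies

$$\langle\mathbf e,\boldsymbol\zeta(\mathbf 1_S)\rangle\ge(u\cos\alpha+v\sin\alpha)/\sigma-o(1).$$

Together with the upper bound, this shows that $\max_{\mathcal B}\langle\mathbf e,\boldsymbol\zeta\rangle\to\rho_{\rm opt}$. Lemma S4(a,b) and Section S2 complete the proof. ∎

### S4 Proof of Theorem 2(a)

Let $r_\alpha(x)$ solve (3) with $cx$ in place of $c$. We prove a slightly stronger statement.

**Lemma S6.** *Fix an $o(n)$-product algorithm. Let $\mathcal V$ be spanned by its output and the vectors $\mathbf v$ for which it requests $\mathbf X\mathbf v$. Uniformly over $\beta\in\mathcal V\cap\mathcal B$ and unit $\mathbf g\in F$,*

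$$\langle\mathbf g,\boldsymbol\zeta(\beta)\rangle\le r_{\alpha(\mathbf g)}(\|\beta\|_0/J)+o(1).$$

The idea is that a column can be chosen to cancel directions already seen, but not directions revealed after the algorithm has put weight on it.

*Proof.* Condition on the algorithm's randomness, and treat its output as one further query.

**Step 1: a Gaussian representation.** We simulate the algorithm in $m=\dim F+T+1$ rounds. Round $t$ produces a unit vector $\mathbf u_t$ orthogonal to its predecessors and reveals $\mathbf X^T\mathbf u_t$. It also produces $\mathbf v_t$, which is zero or a unit vector orthogonal to its predecessors. Let $\mathcal U_t$ and $\mathcal V_t$ denote the spans after round $t$.

- The first rounds run through an orthonormal basis of $F$, with $\mathbf v_t=0$.
- For a query $\mathbf X^T\mathbf u$, orthonormalize $\mathbf u$ to obtain $\mathbf u_t$, and set $\mathbf v_t=0$.
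- For a query $\mathbf X\mathbf v$, orthonormalize $\mathbf v$ to obtain $\mathbf v_t$ and reveal $\mathbf X\mathbf v_t$. Define $\mathbf u_t$ by $\Pi_{\mathcal U_{t-1}^\perp}\mathbf X\mathbf v_t=b_t\mathbf u_t$, with $b_t>0$.

Replace any redundant or unused query by a query $\mathbf X^T\mathbf u$ in a new direction.

We use Gaussian conditioning, as in Bolthausen (2014). Given the revealed products, the restriction of $\mathbf X$ to the orthogonal complements of the queried spaces is standard Gaussian. This follows by induction, since a query reveals one row or column of that restriction in a basis determined by the past.

In particular, $b_t^2\sim\chi_{n-t+1}^2$ when $\mathbf v_t\neq0$. Set $b_t=\sqrt n$ otherwise. Since $\mathbf X\mathbf v_l\in\mathcal U_l$,

$$\mathbf X^T\mathbf u_t=b_t\mathbf v_t+\Pi_{\mathcal V_t^\perp}\mathbf X^T\mathbf u_t.$$

The last term is conditionally standard Gaussian in $\mathcal V_t^\perp$.

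Let $\Gamma$ be an independent lower triangular $m\times m$ matrix with standard Gaussian entries. Define row $t$ of $H$ to be

$$\Pi_{\mathcal V_t^\perp}\mathbf X^T\mathbf u_t+\sum_{l\le t}\Gamma_{tl}\mathbf v_l.$$

Then $H$ is a standard Gaussian matrix. Its rows $t,\dots,m$ are independent of $\mathbf v_1,\dots,\mathbf v_t$, and its first rows are as required in Lemma S2(b).

Let $U$ and $V$ have columns $\mathbf u_t$ and $\mathbf v_t$. Jensen's inequality, comparing $\Gamma$ with a full Gaussian matrix, gives $E\|\Gamma\|\le2\sqrt m$. Also $\max_t|b_t-\sqrt n|=o(\sqrt n)$. Hence

$$\|U^T\mathbf X-\sqrt n\,V^T-H\|=o(\sqrt n).\tag{S7}$$

**Step 2: coordinates that already carry weight.** Fix $\eta\in(0,1)$ with $1/\eta$ an integer. Take an $\eta$-net of the unit sphere of $\mathbb R^m$ with at most $(3/\eta)^m$ points. For a net point $\bar z$, set

$$A(t,\bar z)=\Big\{j:\Big|\sum_{l\le t}\bar z_lv_{lj}\Big|>\eta/\sqrt J\Big\}.$$

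This set has at most $J/\eta^2$ elements and is independent of rows $t,\dots,m$ of $H$. There are $e^{o(n)}$ pairs $(t,\bar z)$. The Gaussian norm bound and a union bound give

$$\max_{t,\bar z}\|H_{[t,m],\,A(t,\bar z)}\|=o(\sqrt n).\tag{S8}$$

The rest of the proof is deterministic, given (S6)–(S8) and Lemma S2(b).

**Step 3: ordering the support.** Take a unit $\beta\in\mathcal V_m\cap\mathcal B$. Put $z=V^T\beta$ and $\Lambda_t=\sum_{l\le t}z_l^2$, and choose a net point $\bar z$ within $\eta$ of $z$. For $A=A(t,\bar z)$, using $\|\beta\|_1\le\sqrt J$,

$$\Lambda_t=\Big\langle\sum_{l\le t}z_l\mathbf v_l,\beta\Big\rangle\le\sqrt{\Lambda_t}\,\|\beta_A\|+2\eta.$$

It follows that $\|\beta_A\|^2\ge\Lambda_t-4\eta$.

For $1\le i\le1/\eta$, let $t_i$ be the first $t$ with $\Lambda_t\ge i\eta$. Put $t_{1/\eta+1}=m+1$. For $j$ in the support of $\beta$, let $i(j)$ be the first $i\le1/\eta$ with $j\in A(t_i,\bar z)$, or $1/\eta+1$ if there is none.

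Relabel the support as $1,\dots,J'$ so that $i(j)$ is nondecreasing. Put $\tau_j=t_{i(j)}$ and $B_j=\sum_{l\le j}\beta_l^2$. If $i(j)=i\ge2$, all support indices in $A(t_{i-1},\bar z)$ precede $j$, so $B_{j-1}\ge(i-5)\eta$. This is trivial for $i=1$. Since $\Lambda_{t_i-1}\le i\eta$,

$$\Lambda_{\tau_j-1}\le B_{j-1}+5\eta.\tag{S9}$$

**Step 4: a test vector.** Fix a unit $\mathbf g\in F$. Write $\psi=\psi_{\alpha(\mathbf g)}$, $r_j=r_{\alpha(\mathbf g)}(j/J)$ and $\Delta_j=r_j^2-r_{j-1}^2$. Then $r_j^2\le e^c-1$. Since $\psi$ is nondecreasing,

$$\Delta_j\ge(c/J)\,\psi(r_{j-1})^2.\tag{S10}$$

Let the function $\phi$ equal $\sqrt{\Delta_j}/|\beta_j|$ on $(B_{j-1}+5\eta,\,B_j+5\eta]$, and zero outside these intervals. Define $y\in\mathbb R^m$ by

$$y_t=\operatorname{sign}(z_t)\Big(\int_{\Lambda_{t-1}}^{\Lambda_t}\phi^2\Big)^{1/2}.$$

Then $\|y\|\le r_{J'}$. Also $Uy\in G$, because $z$ vanishes in the first $\dim F$ rounds. Two applications of the Cauchy–Schwarz inequality give

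$$\langle y,z\rangle\ge\int_0^1\phi\ge\sum_j|\beta_j|\sqrt{\Delta_j}-r_{J'}\sqrt{5\eta}.\tag{S11}$$

Let $y^{(j)}$ retain only the coordinates $t<\tau_j$ of $y$. By (S9), $\|y^{(j)}\|\le r_{j-1}$. Grouping indices by $i(j)$ and using (S8),

$$\sum_j\beta_j\langle y-y^{(j)},H_j\rangle=o(\sqrt n).$$

The vectors $\mathbf g-y^{(j)}$ take at most $1/\eta+1$ values, and

$$\Psi(\mathbf g-y^{(j)})=\psi(\|y^{(j)}\|)\le\psi(r_{j-1}).$$

Lemma S2(b) and (S10) therefore give

$$\frac{\langle\mathbf g-y,H\beta\rangle}{\sqrt n}\le\sqrt{\frac{2L}{n}}\sum_j|\beta_j|\psi(r_{j-1})+o(1)\le\sum_j|\beta_j|\sqrt{\Delta_j}+o(1).$$

Combining this with (S7), (S11) and $\langle\mathbf g,z\rangle=0$, we obtain

$$\langle\mathbf g-Uy,\mathbf X\beta\rangle\le\sqrt n\,\{r_{J'}\sqrt{5\eta}+o(1)\}.$$

Finally, $\langle Uy,\mathbf X\beta\rangle\le r_{J'}\|\Pi_G\mathbf X\beta\|$. Divide by $\|\Pi_G\mathbf X\beta\|$, use (S6), and let $\eta\to0$. ∎

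Lemma S6 gives (S2) with $\rho_{\rm alg}$. Lemma S4(a) then proves Theorem 2(a). ∎

### S5 Proof of Theorem 2(b)

Let $\beta^i$ be the $i$th forward selection iterate, and put

$$\ell_i=\frac{\mathcal L(\beta^i)}{1-\omega},\qquad \mathbf r_i=\frac{\mathbf P_\lambda(\mathbf Y-\mathbf X\beta^i)}{\sqrt{n(1-\omega)}},\qquad \ell(x)=\frac1{1+r_\alpha(x)^2}.$$

Differentiating (3) gives

$$\ell'=-c\,\ell\,k(\sqrt\ell\cos\alpha)^2,\qquad \ell(0)=1.$$

Every iterate lies in the span of the queried coordinate vectors. Lemma S6 and the calculation in Lemma S4(a) give, uniformly in $i\le J$,

$$\ell_i\ge\|\mathbf r_i\|^2\ge\ell(i/J)-o(1).\tag{S12}$$

The normal equations give $\langle\mathbf r_i,\mathbf Y\rangle=\sqrt{n(1-\omega)}\,\ell_i$. Also $|\langle\mathbf r_i,\mathbf f\rangle|\le(\ell_i\,\mathbf f^T\mathbf P_\lambda\mathbf f)^{1/2}=o(\sqrt n)$. Hence

$$\langle\mathbf r_i,\mathbf a_1\rangle=\ell_i\cos\alpha+o(1).\tag{S13}$$

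Fix $\delta\in(0,1)$. For a fixed support $S$ with $|S|<J$, the profiled residual is independent of the columns outside $S$. The probability that none of these columns satisfies the inequalities of Lemma S3 for its direction is at most

$$\exp\{-(p-J)e^{-(1-\delta')L}\}\le\exp(-Je^{\delta'L}/2).$$

There are at most $e^{J(L+1)}$ such supports. A suitable column therefore exists for all of them simultaneously, and it belongs to $D$ by (S1).

Adding column $j$ reduces $\ell_i$ by at least $\langle\mathbf x_j,\mathbf r_i\rangle^2/\|\mathbf x_j\|^2$. Since $\log p=o(n)$, we have $\max_j\|\mathbf x_j\|^2=n(1+o(1))$. The function $(a,b)\mapsto a\,k(b/a)$ is continuous and nondecreasing in each variable on $0\le b\le a$. Thus (S12) and (S13) imply

$$\ell_i-\ell_{i+1}\ge J^{-1}\{-\ell'(i/J)-O(\delta)-o(1)\}.$$

Summing and letting $\delta\to0$ gives $\ell_J\le\ell(1)+o(1)$. The reverse inequality is (S12), and $\ell(1)=1-R_{\rm alg}^2$. ∎

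### S6 Remaining Proofs

**Proposition 1.** The selected set $S$ depends only on $\Pi_F\mathbf X$. All singular values of $\Pi_G\mathbf X_S$ are therefore $\sqrt n(1+o(1))$. Lemma S2(b) gives

$$\|\mathbf X_S^T\mathbf g\|\le\sqrt n\,\{\rho_{\rm one}(\alpha(\mathbf g))+o(1)\}$$

for all unit $\mathbf g\in F$. Thus (S2) holds with $\rho_{\rm one}$ for every $\beta$ supported on $S$.

Apply Lemma S3 to $\mathbf y=\mathbf P_\lambda\mathbf Y/\|\mathbf P_\lambda\mathbf Y\|=\mathbf e+o(1)$. The number of qualifying columns is binomial with mean at least $Je^{\delta'L}$, so it exceeds $J$, and they all belong to $D$. Hence $\|\mathbf X_S^T\mathbf e\|/\sqrt n\to\rho_{\rm one}$. Lemma S4(a), together with Lemma S4(b) applied to $\beta_S=\mathbf X_S^T\mathbf e$, proves the proposition. ∎

**Theorem 3.** We have verified (S2) for each of the three estimators. Lemma S4(c) gives (5), and Section S2 gives the properties of $\kappa_\bullet$. ∎

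**Corollary 1.** Given $\mathbf X$ and the images, $\mathbf Y$ is Gaussian with mean $\mathbf f$ and covariance $(1-\omega)(\mathbf I+\mathbf M)$, where

$$\mathbf M=\frac{h_0^2}{1-\omega}\,(\mathbf X\mathbf X^T/p-\mathbf I).$$

The eigenvalues of $\mathbf M$ are at least $-h_0^2/(1-\omega)>-1$. The Kullback–Leibler divergence from the model in (C1) is therefore

$$\tfrac12E\{\operatorname{tr}\mathbf M-\log\det(\mathbf I+\mathbf M)\}=O(E\operatorname{tr}\mathbf M^2)=O(n^2/p).$$

By Pinsker's inequality, the total variation distance between the two laws of the data tends to zero. Every limit in probability transfers. ∎
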